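\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Bm}{\mathcal{B}}
\newcommand{\Cm}{\mathcal{C}}
\newcommand{\Dm}{\mathcal{D}}
\newcommand{\Em}{\mathcal{E}}
\newcommand{\Gm}{\mathcal{G}}
\newcommand{\Jm}{\mathcal{J}}
\newcommand{\Tm}{\mathcal{T}}
\newcommand{\Vm}{\mathcal{V}}
\newcommand{\Wm}{\mathcal{W}}
\newcommand{\Xm}{\mathcal{X}}
\newcommand{\Ym}{\mathcal{Y}}

\title{\LARGE\bf A Short Optimality Proof for the Min-Cut Algorithm for
Output Feedback Disturbance Decoupling with Invariant Node Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

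\begin{abstract}
We give a short proof of a theorem of Lebon, de Vlas, Fichte and Altafini.
In a network with disjoint disturbance and target nodes, one minimum cut
yields, in polynomial time, the fewest input and output nodes that achieve
disturbance decoupling by output feedback through an invariant set of nodes.
The proof is a change of variables that turns the constraints of the cut
problem into the definitions of controlled and conditioned invariance.
\end{abstract}

\section{Introduction}

This paper concerns the Disturbance Decoupling Problem via Output Feedback
(DDPOF) on a network, in which a static feedback must keep the disturbances
entering at some nodes from influencing certain target nodes. Geometric
control treats such problems by means of controlled and conditioned invariant
subspaces~\cite{TSH}. Lebon and Altafini~\cite{LA} work instead with
invariant sets of nodes, which give a sufficient condition for decoupling,
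and ask for the least number of input and output nodes that meets this
condition.

Lebon, de Vlas, Fichte and Altafini~\cite{LVFA} solve this problem by a
minimum cut in an extended network. Their optimality theorem
\cite[Thm.~5]{LVFA}, of which we know no other proof, rests on two separate
arguments. To show that a cut gives a feasible solution, they lift
disturbance-to-target paths to the extended network and invoke the path
criterion of \cite[Thm.~3]{LA}. To show that a feasible solution gives a cut,
they build one from the boundaries of an invariant set and examine its edges
case by case \cite[Lemma~2]{LVFA}.

We replace both arguments by one observation. The extended network contains
three copies of the node set, so a cut is a triple of node sets. The cut is
finite exactly when the triple satisfies certain inclusions, and after a
substitution these are the constraints of the decoupling problem. Feasibility
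and minimality then take a line each. The argument involves no paths and no
boundaries, and it uses no result of \cite{LA} or \cite{LVFA}. It applies to
the same algorithm under the same assumption, and gives the same running
time.

The theorem and the algorithm are due to~\cite{LVFA}; our contribution is the
proof. Reading infinite-weight edges as implications is a classical idea from
selection and closure problems~\cite{Rhys,Balinski,Picard}, developed for
monotone integer programs in~\cite{Hochbaum}. Auxiliary nodes that charge
once for a whole group of connections appear in Lawler's treatment of
hypergraph cuts~\cite{Lawler}. We need no theorem from these works either.

\section{Background material}

Let $\Gm=(\Vm,\Em,A)$ be a digraph with nodes $\Vm=\{v_1,\dots,v_n\}$ and $q$
edges, self-loops allowed. Its adjacency matrix $A\in\mathbb{R}^{n\times n}$
has $A_{ji}\neq0$ iff $(v_i,v_j)\in\Em$. A set $\Xm\subseteq\Vm$ also stands
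for the span of the canonical vectors $e_i$ with $v_i\in\Xm$, so that sums of
such subspaces are unions of sets, and $\Xm^\perp=\Vm\setminus\Xm$. The
support of $Ae_i$ is the set of heads of the edges with tail $v_i$. Hence,
for $\Xm,\Ym\subseteq\Vm$,
\begin{equation}\label{eq:edge}
A\Xm\subseteq\Ym
\iff \text{no edge goes from $\Xm$ to $\Ym^\perp$}.
\end{equation}

In a digraph with weights in $[0,+\infty]$, an $s$-$t$ cut is specified by a
node set $\Jm$ with $s\in\Jm$ and $t\notin\Jm$. Its value is the total weight
of the edges leaving $\Jm$, and the cut is called finite if its value is. The
only result we quote is the following, and it serves only for the running
time.

\begin{theorem}[Ford and Fulkerson~\cite{FF}]\label{thm:FF}
In a digraph with $N$ nodes, $M$ edges, nonnegative integer weights and
minimum $s$-$t$ cut value $\mu$, the augmenting path method finds a minimum
$s$-$t$ cut in time $O((\mu+1)(N+M))$.
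\end{theorem}

\subsection{Linear systems over networks}

Let $\Bm,\Cm,\Dm,\Tm\subseteq\Vm$ be the input, output, disturbance and
target nodes. Take their canonical vectors as the columns of $B$, $C^\top$,
$D$ and $T^\top$, respectively, and consider
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu+Dw,\qquad y=Cx,\qquad z=Tx.
\end{equation}
The DDPOF asks for a feedback $u=-Gy$ under which $z$ does not depend on $w$.

\subsection{Controlled and conditioned invariant node sets}

\begin{definition}[\cite{LA,LVFA}]\label{def:inv}
A node set $\Wm\subseteq\Vm$ is conditioned invariant if
$A(\Wm\setminus\Cm)\subseteq\Wm$, and controlled invariant if
$A\Wm\subseteq\Wm\cup\Bm$.
\end{definition}

\section{Minimal Input/Output Cardinality DDPOF}

The data are $\Gm$, $\Dm$ and $\Tm$, while $\Bm$ and $\Cm$ are to be chosen.
The assumption and the optimization problem below are those of
\cite[Sec.~III]{LVFA}, with Definition~\ref{def:inv} written out.

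\begin{assumption}\label{ass}
$\Dm\cap\Tm=\emptyset$.
\end{assumption}

\begin{problem}\label{prob}
Call a pair $(\Bm,\Cm)$ feasible if some node set $\Wm\subseteq\Vm$ satisfies
\begin{equation}\label{eq:feas}
\Dm\subseteq\Wm\subseteq\Tm^\perp,\;\;
A(\Wm\setminus\Cm)\subseteq\Wm,\;\;
A\Wm\subseteq\Wm\cup\Bm.
\end{equation}
Find a feasible pair minimizing $|\Bm|+|\Cm|$.
\end{problem}

\begin{remark}\upshape
A feasible pair solves the DDPOF for~\eqref{eq:sys} with the gain
$G=B^\top AC^\top$ of~\cite{LA}. Indeed, $A-BGC$ is $A$ with the weights of
all edges from $\Cm$ to $\Bm$ set to zero. By \eqref{eq:edge} and
\eqref{eq:feas}, these include every edge leaving $\Wm$. Thus $\Wm$ is
$(A-BGC)$-invariant, and $Te^{(A-BGC)\tau}D=0$ for all $\tau$.
\end{remark}

\section{Solving the problem by a minimum cut}

\subsection{The algorithm and its cuts}

Algorithm~\ref{alg} condenses Algorithms~1--3 of~\cite{LVFA}. We write
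$v_i^+$, $v_i^-$, $s$, $t$ for the nodes called $v_{i+n}$, $v_{i+2n}$,
$v^{\Dm}$, $v^{\Tm}$ there, and $\Xm^\pm=\{v^\pm : v\in\Xm\}$.

\begin{algorithm}[htb]
\caption{The min-cut algorithm of~\cite{LVFA}}\label{alg}
\textbf{Data:} $\Gm$, $\Dm$, $\Tm$\qquad\textbf{Result:} $\Bm$, $\Cm$
\begin{algorithmic}[1]
\State Build the extended network $\overline{\Gm}$ on the nodes
$\{s,t\}\cup\Vm^+\cup\Vm\cup\Vm^-$, with the edges
\[
\begin{array}{lll}
(s,v)           & v\in\Dm,         & \text{weight }+\infty,\\
(v,t)           & v\in\Tm,         & \text{weight }+\infty,\\
(v_i^+,v_j)     & (v_i,v_j)\in\Em, & \text{weight }+\infty,\\
(v_i,v_j^-)     & (v_i,v_j)\in\Em, & \text{weight }+\infty,\\
(v^-,v),\ (v,v^+) & v\in\Vm,       & \text{weight }1.
\end{array}
\]
\State Compute a minimum $s$-$t$ cut $\Jm$ of $\overline{\Gm}$.
\State Return $\Bm=\{v\in\Vm : v^-\in\Jm,\ v\notin\Jm\}$ and
$\Cm=\{v\in\Vm : v\in\Jm,\ v^+\notin\Jm\}$.
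\end{algorithmic}
\end{algorithm}

The $s$-$t$ cuts of $\overline{\Gm}$ are precisely the sets
\[
\Jm=\{s\}\cup\Xm^+\cup\Wm\cup\Ym^-,\qquad \Xm,\Wm,\Ym\subseteq\Vm,
\]
so we denote a cut by its triple $(\Xm,\Wm,\Ym)$.

\begin{proposition}\label{prop}
The cut $(\Xm,\Wm,\Ym)$ is finite iff
\begin{equation}\label{eq:cut}
\Dm\subseteq\Wm\subseteq\Tm^\perp,\qquad
A\Xm\subseteq\Wm,\qquad
A\Wm\subseteq\Ym,
\end{equation}
and its value is then $|\Ym\setminus\Wm|+|\Wm\setminus\Xm|$.
\end{proposition}

\begin{proof}
In view of~\eqref{eq:edge}, the four inclusions in~\eqref{eq:cut} say, in
order, that no edge in the first, second, third and fourth row of Step~1
leaves $\Jm$. In the last row, $(v^-,v)$ leaves $\Jm$ iff
$v\in\Ym\setminus\Wm$, and $(v,v^+)$ leaves $\Jm$ iff $v\in\Wm\setminus\Xm$.
\end{proof}

\subsection{Optimality}

Condition~\eqref{eq:feas} is condition~\eqref{eq:cut} with
$\Xm=\Wm\setminus\Cm$ and $\Ym=\Wm\cup\Bm$. This substitution proves
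\cite[Thm.~5]{LVFA}, which we state together with its running time.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} returns an optimal solution
of Problem~\ref{prob}, whichever minimum cut is chosen in Step~2. With
augmenting paths it runs in time $O(n(n+q))$.
\end{theorem}

\begin{proof}
By Assumption~\ref{ass}, the cut $(\emptyset,\Dm,\Vm)$
satisfies~\eqref{eq:cut}, and its value is $n$. So the minimum cut
$(\Xm,\Wm,\Ym)$ of Step~2 has value $\mu\le n$ and satisfies~\eqref{eq:cut}.
Step~3 returns
\[
\Bm=\Ym\setminus\Wm,\qquad \Cm=\Wm\setminus\Xm,
\]
and $|\Bm|+|\Cm|=\mu$ by Proposition~\ref{prop}.

\emph{Feasibility.} Since $\Wm\setminus\Cm\subseteq\Xm$ and
$\Ym\subseteq\Wm\cup\Bm$, condition~\eqref{eq:cut} implies~\eqref{eq:feas}.

\emph{Minimality.} If $\Bm',\Cm',\Wm'$ satisfy~\eqref{eq:feas}, then the cut
$(\Wm'\setminus\Cm',\,\Wm',\,\Wm'\cup\Bm')$ satisfies~\eqref{eq:cut}, whence
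\begin{equation}\label{eq:min}
\mu\le|\Bm'\setminus\Wm'|+|\Cm'\cap\Wm'|\le|\Bm'|+|\Cm'|.
\end{equation}

\emph{Running time.} The network $\overline{\Gm}$ has $O(n+q)$ nodes and
edges, and Steps~1 and~3 take time $O(n+q)$. As $\mu\le n$, lowering the
infinite weights to $n+1$ leaves the minimum cuts unchanged.
Theorem~\ref{thm:FF} then gives the bound for Step~2.
\end{proof}

\begin{remark}\upshape
The cut used for minimality is a variant of the one in
\cite[Lemma~2]{LVFA}, with $\Bm'$ and $\Cm'$ taking over the role of the
boundaries. The saving comes from describing all cuts first. This particular
cut then needs no inspection. In the other direction, the invariant set is
already the middle component of the minimum cut, so it need not be recovered
from a condition on paths.
\end{remark}

\begin{remark}\upshape
Every optimal solution comes from some minimum cut. If $(\Bm',\Cm')$ is
optimal, both inequalities in~\eqref{eq:min} are equalities. The first says
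that the cut used there is minimum. The second says that
$\Bm'\setminus\Wm'=\Bm'$ and $\Cm'\cap\Wm'=\Cm'$, so Step~3 maps this cut to
$(\Bm',\Cm')$. In particular $\Bm'\cap\Cm'=\emptyset$, which is
\cite[Lemma~1]{LVFA}.
\end{remark}

\section{Numerical Example}

\begin{example}\upshape
Let $\Gm$ have the unit-weight edges $(v_1,v_2)$, $(v_1,v_3)$, $(v_2,v_4)$
and $(v_3,v_4)$, with $\Dm=\{v_1\}$ and $\Tm=\{v_4\}$. For each of the four
possible sets $\Wm$, a cheapest cut takes the largest $\Xm$ and the smallest
$\Ym$ allowed by~\eqref{eq:cut}. Listing nodes by index, we obtain
\[
\begin{array}{ccc|cc|c}
\Xm & \Wm & \Ym & \Bm & \Cm & \text{value}\\ \hline
4   & 1     & 2,3   & 2,3 & 1   & 3\\
4   & 1,2   & 2,3,4 & 3,4 & 1,2 & 4\\
4   & 1,3   & 2,3,4 & 2,4 & 1,3 & 4\\
1,4 & 1,2,3 & 2,3,4 & 4   & 2,3 & 3
\end{array}
\]
The first and last rows give the optimal solutions.

The example also shows why optimality, here as in~\cite{LVFA}, refers to
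invariant \emph{node sets}. With $\Bm=\{v_2\}$, $\Cm=\{v_1\}$ and $u=-2y$ we
have $\ddot x_4=\dot x_2+\dot x_3=-x_1+x_1=0$. Two nodes thus decouple the
target by making two paths cancel, although this pair is not feasible for
Problem~\ref{prob}.
\end{example}

\section{Conclusions}

Once a cut of the extended network is written as a triple of node sets, its
finiteness expresses controlled and conditioned invariance, and its value
counts input and output nodes. The optimality of the algorithm of~\cite{LVFA}
for the node-set formulation of the DDPOF therefore follows directly from the
definitions.

\end{document}
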